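# On integrals of the isotonic regression estimator for arbitrarily spaced design points

Claude

*Autonomous unpublished manuscript*

Running headline: Isotonic integrals under arbitrary designs.

**Abstract**

The Lebesgue integral of the isotonic least squares estimator against a weight function is studied for arbitrary nonrandom design points. The errors are i.i.d. with twelve moments. The derivative of the regression function is bounded away from zero and infinity, and both it and the weight have bounded $p$-variation. For $p<2$, the error of the integral is close to a centred, time-changed Brownian motion whenever an explicit leverage of the design is small. The constants do not depend on the design, and the statement fails for $p=2$. For $p=2$, normal errors and a weight bounded away from zero, an end-corrected version is minimax up to a constant under each design that has at least four cells in an explicit partition. The proofs rest on a finite sample inequality, valid for all stationary errors with mean zero. Up to boundary terms, it says that the expected true means on the two sides of an estimated level crossing enclose that level.

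Keywords: greatest convex minorant, inverse estimator, leverage, minimax risk, strong approximation.

## 1 Introduction

Let an increasing regression function $\mu$ be observed with noise at points $t_1\le\dots\le t_n$. Its least squares estimator $\hat\mu$ is the left slope of the greatest convex minorant (GCM) of the cumulative sum diagram (CSD). Areas under response curves, mean responses in a target population and kernel averages all have the form $\int f\mu\,dx$, and the natural estimator is $\int f\hat\mu\,dx$. We ask what must be assumed about the design for this estimator to behave well.

Kiefer & Wolfowitz (1976) showed that, under strict concavity, an empirical distribution function is very close to its concave majorant. Durot & Tocquet (2003) proved a regression analogue, and Durot & Lopuhaä (2014) gave a general version. Pal & Woodroofe (2006) treated designs whose empirical distribution is within $o(n^{-1/3})$ of one with a density $\lambda$ bounded away from zero and infinity. For random regressors they deduced a central limit theorem for $n^{-1}\sum f(t_i)\hat\mu(t_i)$. As they point out, that sum estimates $\int f\mu\lambda\,dx$ instead of the intended $\int f\mu\,dx$.

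To reach the intended integral by this route one needs regularity of $f/\lambda$. Conditions of this kind also appear for current status data (Groeneboom & Wellner, 1992; Huang & Wellner, 1995). The bias bounds of Banerjee, Durot & Sen (2019) require a differentiable design density, and those of Dai et al. (2020) require $\mu(t_i)$ to be smooth in $i$. Such conditions look unavoidable. The estimator is a local average over windows of width $n^{-1/3}$, and an uneven design gives local averages a bias of the order of the window.

This article shows that these local biases cancel in the integral, whatever the design. Section 2 defines a scale $s$ and a leverage $\ell$ from the design points alone. For equal spacing, $s\asymp n^{-1/2}$ and $\ell\asymp n^{-1/6}$. Suppose that the errors are i.i.d. with twelve moments, that $\mu'$ is bounded away from zero and infinity, and that $\mu'$ and $f$ have bounded $p$-variation for some $p<2$. In Section 3 we prove that every design with $\ell\le1$ satisfies

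$$\Big\|\sup_{c<t\le d}\Big|\int_c^t f(\hat\mu-\mu)\,dx-\mathcal B(V(t))\Big|\Big\|_3\le Cs\,\ell^{\gamma}. \tag{1}$$

Here $\|\cdot\|_r$ is the $L_r$ norm of a random variable, $\mathcal B$ is a Brownian motion, $V$ is nonrandom, and $C$ and $\gamma>0$ do not depend on the design. If $f$ is positive and bounded away from zero, and $\ell$ is small, then $V(d)\asymp s^2$. So asymptotic normality needs only a leverage condition, as it does in linear regression (Eicker, 1963). There need be no limiting density, and the rate need not be $\sqrt n$. For such weights and normal errors we also show that $s$ is a minimax lower bound at $p=2$, for each design separately.

Section 4 gives confidence intervals, efficiency for random regressors whose density may be discontinuous, unbounded or vanishing, and results on kernel smoothing and on the inverse estimator.

The cancellation comes from shifting the errors by one index (Proposition 1). Its closest relative that we know of is the exact identity of Soloff, Xiang & Fithian (2024) for the Grenander estimator, proved by shifting order statistics. Shift invariance has also been used to study locations of extrema by Schulz et al. (1988) and Pimentel (2014). Design-dependent local scales like ours govern the pointwise bounds of Schmidt-Hieber & Zamolodtchikov (2024). For a given design and a known smoothness bound, Armstrong & Kolesár (2021) compute optimal linear estimators and widen their intervals to allow for bias. The procedures here use no smoothness bound.

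## 2 Preliminary results

Let $0\le t_1\le\dots\le t_n\le1$ be nonrandom and $Y_i=\mu(t_i)+\epsilon_i$. Let $\hat\mu_i$ be the left slope at $i$ of the GCM of the points $(k,Y_1+\dots+Y_k)$, $0\le k\le n$. Tied design points are not pooled: they enter the CSD separately, in an order fixed in advance. Write $N(I)$ for the number of design points in $I$, and put

$$i(x)=1+N[0,x),\qquad \hat\mu(x)=\hat\mu_{i(x)\wedge n}.$$

Fix $J=(c,d]\subset[0,1]$ and a function $f$ on $[c,d]$, and let

$$R(t)=\int_c^tf(x)\{\hat\mu(x)-\mu(x)\}\,dx .$$

We divide $J$ into cells. Put $x_0=c$. Let $x_j$ be the smallest $x\in(x_{j-1},d]$ with $(x-x_{j-1})^2N(x_{j-1},x]\ge1$, or $d$ if there is none, and stop at $x_m=d$. The cell $J_j=(x_{j-1},x_j]$ has length $h_j$, and

$$N(J_j)\ge h_j^{-2}\quad(j<m),\qquad N(x_{j-1},x_j)\le h_j^{-2}\quad(j\le m). \tag{2}$$

Let $\rho(x)$ be the infimum of the $r\in(0,1]$ for which $[x-r,x)$ and $[x,x+r]$ each contain at least $r^{-2}$ design points. Put $\rho(x)=1$ if there is no such $r$. Define

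$$h=\max_jh_j,\qquad s^2=\sum_jh_j^4,\qquad \omega=\max_j\int_{J_j}\rho(x)\,dx,\qquad \ell=\omega/s.$$

Thus $\ell$ compares the largest contribution of one cell with the total error. By (2), $\rho\ge h_j/2$ inside $J_j$, and $\rho\le3h$ on $J_j$ for $2\le j\le m-2$. Since also $s^2\le h^3$,

$$h^2\le s,\qquad h^2\le2\omega,\qquad h\le4\ell^2. \tag{3}$$

On the end cells $\rho$ can be large, because $\hat\mu$ may spike there. When $m\ge4$ we therefore also consider the end-corrected estimator $\hat\mu^\circ(x)=\hat\mu((x\vee x_2)\wedge x_{m-2})$.

The $p$-variation of a function $g$ is the supremum of $(\sum|g(z_k)-g(z_{k-1})|^p)^{1/p}$ over increasing sequences $z_k$. Fix $1\le p\le2$.

**Assumptions:**

A1. The $\epsilon_i$ are i.i.d. with mean zero, variance $\sigma^2>0$ and $E\epsilon_1^{12}<\infty$.

A2. $\mu$ is an indefinite integral of a function $\mu'$ with $0<A\le\mu'\le B$ and $p$-variation at most $L$.

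A3. $|f|\le L$, and $f$ has $p$-variation at most $L$.

Functions of bounded variation, and Hölder functions of order above $1/2$, qualify with $p<2$. In Sections 2 and 3, constants such as $C$ and $\ell_0$ are positive and depend only on $A,B,L,p$ and the error distribution.

**Theorem 1** *Under A1–A3 the following hold for every $n$, every design and every $J$.*

*(i) $\|\sup_J|R|\,\|_3\le C(s+\omega)$.*

*(ii) If $p<2$ and $\ell\le1$, then (1) holds on an enlarged probability space, with $\gamma=\min(1/7,\,2/p-1)$ and a nonrandom nondecreasing $V$ such that $0\le V\le Cs^2$.*

*(iii) If $p<2$, $f\ge1/L$ and $\ell\le\ell_0$, then $s^2/C\le\operatorname{Var}R(d)\le Cs^2$ and*

$$\sup_z\Big|P\big\{R(d)\le z\sqrt{\operatorname{Var}R(d)}\big\}-P\{\mathcal B(1)\le z\}\Big|\le C\ell^{3\gamma/4}.$$

*If $m\ge4$, all three statements hold for $\hat\mu^\circ$ with $h^2$ in place of $\omega$ and $h^2/s$ in place of $\ell$.*

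**Theorem 2** *Let the errors be normal, let $A<B$, and let $f\ge1/L$ satisfy A3. Let $\mathcal M$ be the class of functions satisfying A2 with $p=2$. For every design and every estimator $T$,*

$$\sup_{\mu\in\mathcal M}E\Big|T-\int_Jf\mu\,dx\Big|\ge s/C .$$

*Hence $\int_Jf\hat\mu^\circ dx$ is minimax over $\mathcal M$ up to a constant under every design with $m\ge4$. Moreover, for $J=(0,1]$ there are designs with arbitrarily small $\ell$ on which every estimator with finite mean has absolute bias at least $s/C$ at some $\mu\in\mathcal M$. In particular, (1) fails for $p=2$, whatever $\gamma>0$.*

The proofs work with level crossings. Let $K(y)$ be the largest minimizer of $W_k=\sum_{i\le k}(Y_i-y)$, $0\le k\le n$. Then $K$ is nondecreasing, and the usual switching relation reads

$$\hat\mu_i=\inf\{y:K(y)\ge i\}. \tag{4}$$

The next result uses none of A1–A3.

**Proposition 1** *Let $Y_i=\mu_i+\epsilon_i$, where the $\mu_i$ are any real numbers and $(\epsilon_i)$ is a stationary sequence with mean zero. For every $y$, with $K=K(y)$,*

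$$E[\mu_K-y;\,K>0]\le E[\epsilon_1;\,K=0],\qquad E[\mu_{K+1}-y;\,K<n]\ge E[\epsilon_n;\,K=n].$$

Proof: The walks $W_k^\pm=\sum_{i\le k}(\mu_i-y+\epsilon_{i\pm1})$ have the law of $W$, so the three minima have the same expectation. We have $W^+_0=W_0$, and $W^+_{k-1}=W_k-(\mu_k-y)-\epsilon_1$ for $k\ge1$. Hence

$$\min W^+\le\min W-(\mu_K-y+\epsilon_1)1\{K>0\}.$$

Also $W^-_{k+1}=W_k+\mu_{k+1}-y+\epsilon_0$ for $k<n$, and $W_n^-=W_n+\epsilon_0-\epsilon_n$. Hence

$$\min W^-\le\min W+\epsilon_0+(\mu_{K+1}-y)1\{K<n\}-\epsilon_n1\{K=n\}.$$

Take expectations. ∎

**Padded fits:**

We remove the boundary terms by adding artificial observations. Put $n_j=N[0,x_j]$, and call a union $I=(x_a,x_b]$ of consecutive cells a *segment*. For $i\in\mathbb Z$ let

$$\tau_i=x_a\ \ (i\le n_a),\qquad \tau_i=t_i\ \ (n_a<i\le n_b),\qquad \tau_i=x_b\ \ (i>n_b).$$

Keep the errors with $n_a<i\le n_b$. At all other indices use fresh i.i.d. errors, independently for different segments. Put $Y_i=\mu(\tau_i)+\epsilon_i$.

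If $\mu(x_a)<y<\mu(x_b)$, the two-sided walk with increments $Y_i-y$ tends to $+\infty$ in both directions. Let $K(y)$ be its largest minimizer. Put $K(y)=-\infty$ for smaller $y$ and $K(y)=+\infty$ for larger $y$. Define $\mu_i^I\in[\mu(x_a),\mu(x_b)]$ by the right side of (4), and put $\mu^I(x)=\mu^I_{i(x)}$ for $x\in I$. Note that $\tau_{i(x)-1}<x\le\tau_{i(x)}$.

Apply Proposition 1 on index intervals that increase to $\mathbb Z$. Their minimizers eventually equal $K(y)$, so dominated convergence gives

$$E\mu(\tau_{K(y)})\le y\le E\mu(\tau_{K(y)+1}),\qquad \mu(x_a)<y<\mu(x_b). \tag{5}$$

Let $J_j^*=[x_{j-2},x_{j+1}]$, with $x_{-1}=c$ and $x_{m+1}=d$. Let $H_j$ be its length and $N_j=\lceil H_j^{-2}\rceil$. Each neighbour of $J_j$ either holds $N_j$ points, by (2), or is supplied by the padding. So for $J_j\subset I$,

$$\tau_i\in J_j^*\quad\text{whenever } n_{j-1}-N_j<i\le n_j+N_j. \tag{6}$$

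For the original data (6) holds, with $\tau_i=t_i$, when $2\le j\le m-2$.

Let $S_l$ be the partial sums of i.i.d. errors. We use the bounds

$$\Big\|\sup_{l\ge k}|S_l|/l\Big\|_{12}\le Ck^{-1/2},\qquad E\sup_{l\ge0}(\pm S_l-l\theta)\le\frac{\sigma^2}{2\theta}\quad(\theta>0). \tag{7}$$

The first follows from Doob's inequality for the reversed martingale $S_l/l$. The second is due to Kingman (1962). We also use Harris's inequality: increasing functions of independent variables are nonnegatively correlated.

**Lemma 1** *For every $x$, $\|\hat\mu(x)-\mu(x)\|_{12}\le C\rho(x)$. Further, let $\nu=\mu^I$ and $J_j\subset I$, or let $\nu=\hat\mu$ and $2\le j\le m-2$. Then there is a variable $D_j\ge BH_j$ with $\|D_j\|_{12}\le CH_j$ such that*

$$|\nu_i-\mu(x)|\le D_j\qquad\text{for } x\in J_j^*,\ \ n_{j-1}\le i\le n_j+1.$$

Proof: Let $u\le i\le v$, and let bars denote averages. If $y<\nu_i$, then $K=K(y)<i$. Either $K=-\infty$ or $\bar Y_{K+1:v}\ge y$. Together with the symmetric argument, this gives

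$$\mu(\tau_u)-\sup_{v'\ge i}|\bar\epsilon_{u:v'}|\le\nu_i\le\mu(\tau_v)+\sup_{u'\le i}|\bar\epsilon_{u':v}|.$$

For the second claim take $u=n_{j-1}-N_j+1$ and $v=n_j+N_j$, and use (6) and (7). For the first, take the extreme indices in $[x-r,x+r]$, where $r$ is admissible in the definition of $\rho(x)$. If no $r$ is admissible, take $u=v=i$. ∎

**Lemma 2** *For a segment $I$ put $H_I=\max_{J_j\subset I}H_j$. Then*

$$\Big\|\int_I|\mu^J-\mu^I|\,dx\Big\|_3\le CH_I^2,\qquad \Big\|\int_J|\hat\mu-\mu^J|\,dx\Big\|_3\le C\omega .$$

*If $m\ge4$, the second bound holds for $\hat\mu^\circ$ with $h^2$ in place of $\omega$.*

Proof: Let $\nu,\nu'$ be the two fits in the first bound. Their walks differ by a constant on $[n_a,n_b]$. So their minimizers coincide if both lie in this range.

Let $x\in J_k\subset I$, and let $y$ lie strictly between $\nu(x)$ and $\nu'(x)$. Then the minimizers differ, so one of them is below $n_a$ or above $n_b$. Hence

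$$y\le\nu_{n_a}\vee\nu'_{n_a}\quad\text{or}\quad y\ge\nu_{n_b+1}\wedge\nu'_{n_b+1}.$$

Let $D$ be the sum of $D_{a+1}$, $D_k$ and $D_b$ over both fits, and let $r$ be the distance from $x$ to $\{x_a,x_b\}$. Lemma 1 gives

$$|\nu(x)-\nu'(x)|\le D\,1\{D\ge Ar\}.$$

The right side has $L_3$ norm at most $CH_I\min(1,H_I^2/r^2)$. Integration over $x$ proves the first bound.

The same argument compares $\hat\mu$ and $\mu^J$ on $(x_1,x_{m-2}]$ and gives $Ch^2$. At most three cells remain, and they contribute $C\omega$ by Lemma 1 and (3). For $\hat\mu^\circ$, the error on the first two and last two cells is at most $D_2+D_{m-2}+2Bh$. ∎

The next lemma controls the jump of the fit across a gap in the design.

**Lemma 3** *If $x\in J_j\subset I$ and $i=i(x)$, then $E(\mu^I_i-\mu^I_{i-1})\le CH_j^2$.*

Proof: For $\theta>0$ let $X=\inf_{l\ge1}(S_l+l\theta)$, which is integrable by (7). We have $X=\epsilon_1+\theta+\min(0,X')$, where $X'$ is a copy of $X$ independent of $\epsilon_1$. Taking expectations gives $EX_+=\theta$. Since $X_+\ge(\epsilon_1)_+1\{X'\ge0\}$, it follows that $P(X\ge0)\le C\theta$.

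If $\theta\ge C_0N_j^{-1/2}$ with $C_0$ large, then by (7) the event $\{S_l+l\theta\ge0\text{ for all }l>N_j\}$ has probability at least $1/2$. Harris's inequality therefore gives

$$P(S_l+l\theta\ge0\text{ for all }l\le N_j)\le2P(X\ge0)\le C\theta.$$

The same holds for $-S_l$.

The jump $\mu_i^I-\mu_{i-1}^I$ is the Lebesgue measure of $\{y:K(y)=i-1\}$. Suppose that $|y-\mu(x)|\le H_j^{2/3}$. By (6), the event $K(y)=i-1$ forces two independent events of the above form, one on each side of $i-1$, with $\theta=CH_j^{2/3}$. These levels thus contribute at most $CH_j^{2/3}H_j^{4/3}$ to the expected jump. By Lemma 1, the remaining levels contribute at most

$$2E(D_j-H_j^{2/3})_+\le2H_j^{-2}ED_j^4\le CH_j^2.\qquad∎$$

## 3 The integral and the corresponding Brownian motion

For a segment $I$ write

$$Z_I=\int_If(\mu^I-\mu)\,dx,\qquad \Sigma(I)=\sum_{J_j\subset I}H_j^4 .$$

Note that $\Sigma(J)\le81s^2$. We bound the mean of $Z_I$ first and its fluctuations afterwards.

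**Proposition 2** *For every segment, $|EZ_I|\le Cs(h^2/s)^\kappa$, where $\kappa=\min(1/3,\,2/p-1)$.*

Proof: The $p$-variation decreases in $p$, so we may assume $p\ge3/2$. Write $\nu=\mu^I$. Define $\phi$ by $\phi(\mu(x))=f(x)/\mu'(x)$. Its supremum norm and $p$-variation are at most $C$. Let $\Phi$ be a primitive of $\phi$.

For almost every $y\in(\mu(x_a),\mu(x_b))$ we have $\{x\in I:\nu(x)>y\}=(\tau_{K(y)},x_b]$. By Fubini's theorem,

$$\int_I\{\Phi(\nu)-\Phi(\mu)\}\,d\mu=\int_{\mu(x_a)}^{\mu(x_b)}\phi(y)\{y-\mu(\tau_{K(y)})\}\,dy. \tag{8}$$

By (5),

$$0\le y-E\mu(\tau_{K(y)})\le E\{\mu(\tau_{K(y)+1})-\mu(\tau_{K(y)})\}.$$

The integral of the right side over $y$ equals $E\int_I(\nu_{i(x)}-\nu_{i(x)-1})\,d\mu(x)$. By Lemma 3, the expectation of (8) is therefore at most $C\sum h_j^3$ in absolute value.

Let $p'\in[2,3]$ be the exponent conjugate to $p$. Since $\sum h_j^p\le1$, Hölder's inequality gives

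$$\sum h_j^3\le\Big(\sum h_j^{2p'}\Big)^{1/p'}\le s(h^2/s)^{2/p-1}. \tag{9}$$

It remains to compare (8) with $Z_I=\int_I\phi(\mu)(\nu-\mu)\,d\mu$. Let $\Omega$ be the Stieltjes measure of the nondecreasing function whose value at $y$ is the $p$th power of the $p$-variation of $\phi$ up to $y$. Its mass is at most $C$, and $|\phi(y)-\phi(y')|^p\le\Omega[y,y']$.

For $x\in J_j$, both $\mu(x)$ and $\nu(x)$ lie in $O_j=[\mu(x_j)-D_j,\mu(x_j)+D_j]$. So $Z_I$ differs from (8) by at most

$$B\sum_jh_jD_j\,\Omega(O_j)^{1/p}. \tag{10}$$

Cover each $O_j$ by two adjacent half-open dyadic intervals of a common length in $[2D_j,4D_j)$. Let $\mathcal Q$ consist of the maximal intervals among all those used. They are disjoint. If one of the two intervals for $j$ lies in $Q\in\mathcal Q$, then $D_j\le|Q|$ and $\mu(J_j)$ lies in the concentric triple of $Q$. The lengths $h_j$ of all such cells therefore sum to at most $3|Q|/A$. Hence (10) is at most

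$$C\sum_{Q\in\mathcal Q}|Q|^2\Omega(Q)^{1/p}\le C\Big(\sum_{Q\in\mathcal Q}|Q|^{2p'}\Big)^{1/p'}\le C\Big(\sum_jD_j^{2p'}\Big)^{1/p'}.$$

By Jensen's inequality and Lemma 1, its expectation is at most $C(\sum h_j^{2p'})^{1/p'}$. Now use (9). ∎

**Proposition 3** *For every segment, $\|Z_I-EZ_I\|_3^2\le C\Sigma(I)$.*

Proof: Group the errors by cells, joining the left and right padding to the first and last cell of $I$. Replace group $j$ by an independent copy, mark the new quantities with a prime, and put $u_j=\|Z_I-Z_I'\|_3$. Burkholder's and Minkowski's inequalities, applied to the martingale that reveals one group at a time, give

$$\|Z_I-EZ_I\|_3^2\le C\sum_ju_j^2 .$$

Write $\nu=\mu^I$ and $\bar D_k=D_k\vee D_k'$. We claim that $K(y)\ne K'(y)$ implies $|y-\mu(x_j)|\le\bar D_j$. If $J_j$ is the last cell of $I$, then $y<\mu(x_j)$. Otherwise the walks differ by a constant on $[n_j,\infty)$, so one minimizer is below $n_j$, and $y\le\nu_{n_j}\vee\nu'_{n_j}\le\mu(x_j)+\bar D_j$. The lower bound is symmetric. For the first cell it uses $D_j\ge Bh_j$.

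For $x\in J_k$, every level strictly between $\nu(x)$ and $\nu'(x)$ is thus within $\bar D_j$ of $\mu(x_j)$ and within $\bar D_k$ of $\mu(x)$. Therefore

$$|\nu(x)-\nu'(x)|\le2(\bar D_j\wedge\bar D_k)\,1\{\bar D_j+\bar D_k\ge A|x-x_j|\}.$$

Put $H(x)=H_k$ on $J_k$, and $\Delta_j(x)=H_j+H(x)+|x-x_j|$. The Cauchy–Schwarz inequality and Markov's inequality with twelve moments give

$$\|\nu(x)-\nu'(x)\|_3\le C\,\frac{(H_j\wedge H(x))(H_j+H(x))^2}{\Delta_j(x)^2}\le C\,\frac{H_j^3+H_jH(x)^2}{\Delta_j(x)^2}.$$

We have $\int\Delta_j^{-2}dx\le2/H_j$. Integrating and using Cauchy–Schwarz once more, we get

$$u_j^2\le CH_j^4+CH_j\int_IH(x)^4\Delta_j(x)^{-2}dx .$$

For $z\in J_j^*$ we have $\Delta_j(x)\ge H(x)+|x-z|$, and almost every $z$ lies in at most three of the $J_j^*$. Hence

$$\sum_jH_j\Delta_j(x)^{-2}\le3\int_{\mathbb R}\frac{dz}{(H(x)+|x-z|)^2}=\frac6{H(x)}.$$

Thus $\sum u_j^2\le C\Sigma(I)+C\int_IH^3dx\le C\Sigma(I)$. ∎

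**Proposition 4** *If $f\ge1/L$ and $h$ is below a sufficiently small constant, then $\operatorname{Var}Z_J\ge s^2/C$.*

Proof: Call $j$ *good* if neither neighbouring cell is longer than $2h_j$. The other cells contribute at most $s^2/8$ to $\sum h_j^4$.

Fix a good $j$, so that $H_j\le5h_j$. Put $u=n_{j-1}$ and $v=N[0,x_j)$. Then $v-u\le h_j^{-2}$, and $u<i(x)\le v+1$ for $x\in J_j$. For a large constant $C_1$ define

$$F^+=\Big\{\sum_{u-N_j<i\le u}\epsilon_i\ge C_1/h_j\Big\},\qquad F^-=\Big\{\sum_{v<i\le v+N_j}\epsilon_i\le-C_1/h_j\Big\}.$$

Since $1/h_j\le5\sqrt{N_j}$, the central limit theorem gives $P(F^\pm)\ge1/C$ once $h$ is small.

Let $y$ lie in the middle third of $\mu(J_j)$. For $k\ge u$,

$$W_k-W_u\ge\sum_{u<i\le k}(\epsilon_i+Ah_j/3)-2B/h_j .$$

By (7), the infimum of the right side exceeds $-C/h_j$ with probability at least $3/4$, independently of $F^+$. On $F^+$, (6) gives $W_u-W_{u-N_j}\ge(C_1-2B)/h_j$. So for large $C_1$ we have $P\{K(y)<u\mid F^+\}\ge3/4$. Symmetrically, $P\{K(y)>v\mid F^-\}\ge3/4$.

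The variable $\xi_j=1_{F^+}/P(F^+)-1_{F^-}/P(F^-)$ is centred, bounded by $C$ and increasing in the errors. The event $\{K(y)<i(x)\}$ is also increasing. So $E[\xi_j;K(y)<i(x)]\ge0$ for all $x$ and $y$. We have just shown that this expectation is at least $1/2$ when $x\in J_j$ and $y$ is in the middle third of $\mu(J_j)$. Since

$$Z_J=\text{constant}+\int_J\int_{\mu(c)}^{\mu(d)}f(x)1\{K(y)<i(x)\}\,dy\,dx,$$

it follows that $E\xi_jZ_J\ge Ah_j^2/(6L)$.

Each $\xi_j$ depends only on the groups $j-1,j,j+1$ of the previous proof. The $\xi_j$ in one residue class modulo 3 are therefore orthogonal. Bessel's inequality in each class gives $\sum_{j\text{ good}}h_j^4\le C\operatorname{Var}Z_J$. ∎

**Proof of Theorem 1**

We use two published inequalities.

- Móricz (1976): if $g_j\ge0$ and $E|\sum_{j=u}^vX_j|^3\le(\sum_{j=u}^vg_j)^{3/2}$ for all $u\le v$, then $E\max_v|\sum_{j\le v}X_j|^3\le C(\sum g_j)^{3/2}$.
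- Sakhanenko (1985): independent centred variables $X_r$ can be coupled with independent centred normal variables $X_r^*$ of the same variances so that $E\max_v|\sum_{r\le v}(X_r-X_r^*)|^3\le C\sum E|X_r|^3$.

Let $\zeta_j=\int_{J_j}f(\mu^J-\mu)\,dx$ and $T_j=\sum_{k\le j}(\zeta_k-E\zeta_k)$. We first replace $R(t)$ by $T_j$ for $t\in J_j$. Passing from $\hat\mu$ to $\mu^J$ costs $C\omega$, by Lemma 2. Passing from $t$ to $x_j$ costs $L\max_jh_jD_j$, whose third moment is at most $C\sum h_j^3H_j^3\le Ch^2s^2$. The mean $\sum_{k\le j}E\zeta_k$ is bounded by Lemma 2 and Proposition 2, applied to $(c,x_j]$. Altogether,

$$\Big\|\max_j\sup_{t\in J_j}|R(t)-T_j|\Big\|_3\le C\omega+Cs(h^2/s)^\kappa. \tag{11}$$

For any segment $I=(x_a,x_b]$, Lemma 2 and Proposition 3 give $\|T_b-T_a\|_3^2\le C\Sigma(I)$. By Móricz's inequality,

$$E\max_{a\le j\le b}|T_j-T_a|^3\le C\Sigma(I)^{3/2}. \tag{12}$$

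Part (i) follows from (11) and (12) with $I=J$.

For (ii) let $M=\lceil\ell^{-6/7}\rceil$. Moving from left to right, close a segment as soon as its $\Sigma$ reaches $\Sigma(J)/M$. This divides $J$ into at most $M+1$ segments $I_r$, and by (3),

$$\Sigma(I_r)\le\Sigma(J)/M+81h^4\le Cs^2/M .$$

By (12), the largest oscillation of $T$ within a segment has $L_3$ norm at most $CsM^{-1/6}$. By Lemma 2, replacing the increments of $T$ over the segments by $X_r=Z_{I_r}-EZ_{I_r}$ costs at most $CMh^2\le CM\ell s$ in total.

The $X_r$ are independent, and $\sum E|X_r|^3\le Cs^3M^{-1/2}$ by Proposition 3. Put

$$V(t)=\sum_{r:\,I_r\subset(c,t]}\operatorname{Var}X_r\le Cs^2 .$$

Sakhanenko's coupling replaces the partial sums of the $X_r$ by $\mathcal B(V(t))$ at a further cost of $CsM^{-1/6}$. Both $M^{-1/6}$ and $M\ell$ are at most $2\ell^{1/7}$. Together with (11), this proves (1).

For (iii), the variance bounds follow from (i), Proposition 4, Lemma 2 and (3). By (1), the standard deviation of $R(d)$ differs from $V(d)^{1/2}$ by at most $Cs\ell^\gamma$. So $R(d)/\sqrt{\operatorname{Var}R(d)}$ is within $C\ell^\gamma$ in $L_3$ of a standard normal variable. Markov's inequality at level $\ell^{3\gamma/4}$ gives the stated bound.

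The quantity $\omega$ entered only through Lemma 2 and (3), so the same proof applies to $\hat\mu^\circ$. ∎

**Proof of Theorem 2**

Let $g(x)=s^{-1}h_j^3\sin^2\{\pi(x-x_{j-1})/h_j\}$ on $J_j$, and $g=0$ off $J$. Then $|g'|\le\pi$, and $g'$ vanishes at every $x_j$. Its total variation on $J_j$ is $4\pi h_j^2/s$. An increment of $g'$ between two cells splits into two increments within those cells, so the squared 2-variation of $g'$ is at most $32\pi^2$.

Hence $\mu_0(x)=(A+B)x/2$ and $\mu_1=\mu_0+\eta g$ both belong to $\mathcal M$, for a small constant $\eta\le\sigma$. By (2),

$$\sum_ig(t_i)^2\le s^{-2}\sum_jh_j^{-2}h_j^6=1,\qquad \int_Jfg\,dx\ge\frac s{2L}.$$

The two laws of the data are thus within $1/2$ in total variation, while the two integrals differ by at least $\eta s/(2L)$. Le Cam's two-point bound gives the first claim. The matching upper bound is Theorem 1(i), since $h^2\le s$.

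For the last claim put $k^2$ design points at each of $0,1/k,\dots,1$. Then $h_j=1/k$, $s=k^{-3/2}$ and $\rho\le1/k$ on $J$, so $\ell\le k^{-1/2}$. Now $g$ vanishes at every design point, so an estimator has the same mean under $\mu_0$ and $\mu_1$. Its absolute bias is at least $\eta s/(4L)$ at one of them. ∎

## 4 Applications

Constants in this section may also depend on the fixed quantities in each statement.

Under the design conditions of Pal & Woodroofe (2006), all cells but the last have length of order $n^{-1/3}$. A fixed interval $J$ with closure in $(0,1)$ then has $s\asymp n^{-1/2}$ and $\ell\asymp n^{-1/6}$.

For a different rate, let the $t_i$ be the $i/n$ quantiles of the density $4|x-1/2|$, and let $J=(0,1]$. A cell at distance $z\ge n^{-1/4}$ from $1/2$, other than the last, has length of order $(nz)^{-1/3}$. So $s^2\asymp n^{-1}\log n$ and $\ell\asymp(\log n)^{-1/2}$. For $p<2$, Theorem 1 shows that $\int_0^1\hat\mu\,dx$ is asymptotically normal and correctly centred, at rate $\sqrt{n/\log n}$.

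**Confidence intervals:**

Split the observations into $k$ groups without looking at the responses, and compute $\int_Jf\hat\mu\,dx$ from each group. Suppose that the conditions of Theorem 1(iii) hold in each group, with leverage at most $\ell$. The estimates are independent, and each falls on a given side of $\int_Jf\mu\,dx$ with probability $1/2+O(\ell^{3\gamma/4})$. Their range therefore covers the integral with probability

$$1-2^{1-k}+O(k\ell^{3\gamma/4}),$$

uniformly over such designs and over A2. This is the interval of Kuchibhotla, Balakrishnan & Wasserman (2024). It needs no estimate of the variance or of a design density, and the leverages can be computed before the experiment.

**Random regressors:**

Let the $t_i$ be the order statistics of an i.i.d. sample, independent of the errors, from any distribution $\Lambda$ on $[0,1]$. Let $\lambda$ be the density of its absolutely continuous part.

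**Proposition 5** *Assume A1–A3 with $p<2$ and $J=(0,1]$. Suppose that*

$$\int_0^1\frac{dx}{\lambda(x)}<\infty,\qquad \int_0^1\frac{dx}{\sqrt{\Lambda(x)\{1-\Lambda(x)\}}}<\infty. \tag{13}$$

*Let $w$ be the density of $f\,dx$ with respect to $\Lambda$. Then for each $t$,*

$$R(t)=\frac1n\sum_{t_i\le t}w(t_i)\epsilon_i+o_P(n^{-1/2}), \tag{14}$$

*and $\sqrt nR$ converges weakly in $C[0,1]$ to the process $\sigma\mathcal B(\int_0^tf^2/\lambda\,dx)$.*

The limit variance is the information bound for normal errors. When $f$ is bounded away from zero, the first condition in (13) says exactly that this bound is finite. Given the first, the second concerns only the two endpoints. Both hold, for example, for beta densities with parameters below 2.

Proof: We first show that $\ell\to0$ in probability. Chernoff's bound for sums of consecutive uniform spacings shows that, with probability tending to one, $n\Lambda(I)\le2N(I)+C\log n$ for all intervals $I$. On this event, Cauchy–Schwarz and (2) give

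$$nh_j^2\le(2h_j^{-2}+C\log n)\int_{J_j}\frac{dx}\lambda .$$

For large $n$ this rules out $h_j^{-2}\le C\log n$, so $nh_j^4\le3\int_{J_j}dx/\lambda$. Thus $ns^2=O_P(1)$ and $nh^4\to0$ in probability. Also $s\ge(1-h)/\sqrt n$, by Cauchy–Schwarz and $\sum_{j<m}h_j^{-2}\le n$.

On the three end cells, $\rho\le3h+\psi$, where

$$\psi(x)=(1\vee N[0,x))^{-1/2}+(1\vee N[x,1])^{-1/2}.$$

Almost everywhere, $\sqrt nE\psi\le C\{\Lambda(1-\Lambda)\}^{-1/2}$. The end cells shrink to the endpoints, so (13) gives $\sqrt n\,\omega\to0$ in probability. Hence $\ell\to0$. Theorem 1, applied given the design $\mathbf t$, now yields $E[R(t)\mid\mathbf t]=o_P(n^{-1/2})$.

Next we linearize. Write $t_i=\Lambda^{-1}(U_i)$, with uniform order statistics $U_i$. The points $U_1,\dots,U_{n-1}$ divide $[0,1]$ into intervals $\Pi_1,\dots,\Pi_n$, of lengths $\delta_i$. Put $e_i=\hat\mu_i-\mu(t_i)$. For $g\in L_2(\Lambda)$ define

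$$q_i=\int_{\Pi_i}g(\Lambda^{-1}(u))\,du,\qquad G(g)=\sum_iq_ie_i-\frac1n\sum_ig(t_i)\epsilon_i .$$

We have $\int w^2d\Lambda=\int f^2/\lambda\,dx<\infty$, and the remainder in (14) differs from $G(w1_{(0,t]})$ by a function of $\mathbf t$. So it suffices to prove

$$G(g)-E[G(g)\mid\mathbf t]=o_P(n^{-1/2}),\qquad g\in L_2(\Lambda). \tag{15}$$

The sum $\sum q_i\hat\mu_i$ is continuous and piecewise linear in $Y$. Its derivative in $Y_j$ is an average of the $q_i$ over an index interval containing $j$. The Efron–Stein inequality and the discrete Hardy–Littlewood maximal inequality therefore bound its conditional variance by $C\sum q_i^2$. The interval $\Pi_i$ containing a given point has expected length at most $C/n$. By Cauchy–Schwarz,

$$E\operatorname{Var}(G(g)\mid\mathbf t)\le\frac Cn\int g^2d\Lambda . \tag{16}$$

Suppose first that $g$ is Lipschitz. Write $g=\chi\circ\mu$, with $\chi$ bounded and Lipschitz on $\mathbb R$. The residuals sum to zero on each level set of the fit, so $\sum\chi(\hat\mu_i)(\hat\mu_i-Y_i)=0$. Also $\max|e_i|=O_P(1)$, and $\sum|q_i-g(t_i)\delta_i|\le C\max\delta_i=O_P(n^{-1}\log n)$. Hence

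$$G(g)=\sum_i\Big(\delta_i-\frac1n\Big)g(t_i)e_i+\frac1n\sum_i\{\chi(\mu(t_i))-\chi(\hat\mu_i)\}(e_i-\epsilon_i)+o_P(n^{-1/2}).$$

Zhang (2002) shows that $En^{-1}\sum e_i^2=O(n^{-2/3})$, uniformly over nondecreasing mean vectors of bounded range. This disposes of the part of the second sum that contains the factor $e_i$.

Each remaining sum has the form $n^{-1/2}\sum v_i\{\alpha_n(i/n)-\alpha_n((i-1)/n)\}$. Here $\alpha_n$ is an interpolated quantile or partial sum process, and is tight in $C[0,1]$. The sequence $v$ has maximum modulus and total variation $O_P(1)$, and $n^{-1}\sum|v_i|\to0$ in probability. With probability at least $1-\eta$, $\alpha_n$ is within $\eta$ of a function whose Lipschitz constant depends only on $\eta$. That function contributes $o_P(n^{-1/2})$. By summation by parts, the rest contributes $\eta O_P(n^{-1/2})$. So $G(g)=o_P(n^{-1/2})$ for Lipschitz $g$.

Let $G'$ be computed from the same design and independent errors. Lipschitz functions are dense in $L_2(\Lambda)$, so (16) gives $\sqrt n\{G(g)-G'(g)\}\to0$ in probability for every $g$. The second moments are bounded, so the convergence holds in $L_1$. Jensen's inequality gives (15), and hence (14).

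Finally, compare (14) with (1), given the design. The Lindeberg theorem shows that $nV(t)\to\sigma^2\int_0^tf^2/\lambda\,dx$ in probability for each $t$. The convergence is uniform, because $V$ is monotone and the limit is continuous. Weak convergence now follows from (1). ∎

**Kernel smoothing:**

The $p$-variation does not change under rescaling, so Theorem 1 also covers shrinking windows. Assume A1, A2 with $p<2$, and the design conditions of Pal & Woodroofe. Let $k$ be a kernel of bounded variation on $[-1,1]$, let $0<t<1$, and let $b\to0$ with $nb^3\to\infty$. For $J=(t-b,t+b]$ we have $s^2\asymp b/n$ and $\ell\asymp(nb^3)^{-1/6}$. Hence

$$\int_{-1}^1k(u)\hat\mu(t+bu)\,du=\int_{-1}^1k(u)\mu(t+bu)\,du+\xi_n+o_P\{(nb)^{-1/2}\},$$

where $\xi_n$ is centred normal with variance $O(1/(nb))$. The centring contains no term from the design, although $\lambda$ is only measurable. Local linear regression is valued for the same property (Fan, 1992).

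**The inverse estimator:**

Fix $0<z<1$ and $y=\mu(z)$. Estimate $z$ by $\hat z=t_{K(y)}$, where $t_0=0$ and $t_{n+1}=1$. Banerjee, Durot & Sen (2019) bounded the bias of the inverse estimator by $o(n^{-1/2})$, for a differentiable design density and $\mu'$ Hölder of order above $3/4$. This gave the rate $n_*^{-3/8}$ for an average over disjoint subsamples of total size $n_*$. They asked how the bias depends on the Hölder exponent. Their errors may be heteroscedastic. For i.i.d. errors, Proposition 1 gives a smaller bound with no smoothness of the design.

**Proposition 6** *Assume A1. Let the regressors be i.i.d. and independent of the errors, with $\lambda\ge\lambda_0>0$. Let $\mu'\ge A>0$ be Hölder of order $\beta\in(0,1]$. Then for $n\ge2$,*

$$|E\mu(\hat z)-y|\le C\frac{\log n}n,\qquad |E\hat z-z|\le Cn^{-(1+\beta)/3}.$$

*The average of $k\asymp n^{2\beta/3}$ independent copies of $\hat z$ has root mean squared error $O(n_*^{-(1+\beta)/(3+2\beta)})$, where $n_*=kn$. For $\beta=1$ this is $O(n_*^{-2/5})$.*

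Proof: Let $0<x\le1-z$, and suppose that $[z+x/2,z+x)$ contains $N_x\ge1$ design points, the first with index $u$. If $t_{K+1}\ge z+x$, then $K\ge u+N_x-1$ and $W_K\le W_{u-1}$. Hence $\bar\epsilon_{u:K}\le-Ax/2$. By (7) and the negative moments of the binomial distribution,

$$P(t_{K+1}\ge z+x)\le CE\{x^2(1+N_x)\}^{-6}\le C(nx^3)^{-6}.$$

The same bound holds for $P(t_K\le z-x)$ when $0<x\le z$. So $E(\hat z-z)^2\le Cn^{-2/3}$ and $P(K\in\{0,n\})\le Cn^{-6}$.

Proposition 1, applied given the design, yields $E\mu(t_K)\le y+Cn^{-3}$ and $E\mu(t_{K+1})\ge y-Cn^{-3}$. The largest gap in the design has expectation at most $Cn^{-1}\log n$, which proves the first claim. The second follows from

$$|\mu(\hat z)-y-\mu'(z)(\hat z-z)|\le C|\hat z-z|^{1+\beta}.$$

The average has mean squared error at most $C(k^{-1}n^{-2/3}+n^{-2(1+\beta)/3})$, which gives the last claim. ∎

## 5 Conclusion

Theorems of Kiefer–Wolfowitz type show that the isotonic estimator has negligible bias when it is integrated against the design distribution. Proposition 1 provides a second measure with this property, namely $d\mu$. That measure does not involve the design, so regularity of $f/\mu'$ can take the place of regularity of $f/\lambda$. Theorem 2 shows that $p<2$ is exactly the regularity, on the scale of $p$-variation, under which this works for all designs of small leverage.

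Small leverage is shown to be sufficient for normality, but not to be necessary, and the exponent $\gamma$ has not been optimized. The shift argument uses identically distributed errors that are independent of the design. Binary responses and sequentially chosen designs are therefore not covered.
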